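# The Price of Live Edges in Load Sharing Models of Healthcare Associated Infections

Claude

*Autonomous unpublished manuscript*

## Abstract

Load sharing models describe infections that spread by the transfer of pathogen between people and surfaces. Jang et al. (2023) proved that their infection probabilities are submodular in the source set, and remarked that they seem to have no "live edge" description. We ask how far they are from having one.

We assume a continuous concave dose response that vanishes at zero, and allow live edges to be arbitrarily correlated. If chains of infections have at most $D$ links, one random graph reproduces all infection probabilities, for all source sets, within a factor $K_D=D/2+O(\log D)$. Here $1/K_D$ is the probability that a critical Poisson branching process survives $D$ generations. For the truncated linear dose response this worst-case factor is exactly optimal for every $D$. For the exponential dose response there is no loss at all. If the dose response is smooth near zero and its first nonlinear Taylor term has degree $m+1$, the optimal factor is $\Theta(D^{1-1/m})$. In particular, a negative second derivative at zero keeps it bounded over every time horizon.

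## Introduction

Hospital pathogens travel on hands, bed rails and equipment, and a patient's risk depends on the total dose collected from all of them. Load sharing models (Plipat et al. 2013; Jang et al. 2019) track this dose and convert it to an infection probability through a *dose response function* $p$. Jang et al. (2023) developed source detection algorithms for these models, based on the submodularity of the expected number of infections.

In the classical cascade models, submodularity comes from a stronger fact. All coins can be flipped in advance, and an outbreak is then the set of nodes reachable from the sources along live edges (Kempe, Kleinberg, and Tardos 2003). This turns source detection into a covering problem. Jang et al. found no such description for load sharing and used a coupling instead. The difficulty is that doses add up, so two sources may jointly cause an infection that neither causes alone. We ask how much this can matter.

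> **LIVEEDGES (informal).** Given a load sharing instance, find a random graph, chosen without knowing the sources, in which reachability probabilities are as close as possible to the infection probabilities of every source set.

For one round of infection with $p(z)=\min(1,z)$, the optimal factor is $e/(e-1)$ (Devanur et al. 2013). Using that approximation at every infection gives $(e/(e-1))^D$ over $D$ rounds. The best published bound we know that ignores depth is $O(\sqrt n\log n)$ for $n$ candidate sources, which holds for all monotone submodular functions (Goemans et al. 2009; Devanur et al. 2013).

Throughout, $p$ is continuous and concave, $p(0)=0$, and $p\not\equiv0$. Our contributions are as follows.

- **The exact worst case.** Every instance of depth $D$ has a live-edge model within a factor $K_D=D/2+O(\log D)$. For the truncated linear response, no smaller factor works for all instances. With the 31 time stamps used by Jang et al. (2023), $K_{30}<17$, whereas $(e/(e-1))^{30}>900{,}000$.
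- **The role of the dose response.** The two functions considered by Jang et al. lie at opposite extremes: the exponential one has exact live edges, and the truncated linear one is the worst possible. We find the order of growth of the optimal factor for every $p$ that is analytic at zero.
- **Source detection.** Suppose each candidate's normalized effects on the positive and negative observations are at least inverse polynomial. We then approximate the SD±RATIO problem of Jang et al. within $\tilde O(n^{1/3})$ for the exponential response and $\tilde O(D^2n^{1/3})$ for the truncated linear one.

The paper is theoretical. Complete proofs are in the Technical Appendix.

## Background

### Load sharing model

At time stamp $t\in[0,T-1]$, a contact graph $G_t$ joins people $P_t$ and locations. The vector of pathogen loads evolves as
$$\mathbf L(t+1)=\mathbf A_t\mathbf L(t)+q\,\mathbf I(t+1),\qquad \mathbf L(0)=q\,\mathbf I(0).$$
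The nonnegative matrix $\mathbf A_t$ removes a fraction $d$ of each load and moves a fraction $\rho_{y,y'}$ from $y$ to each contact $y'$. New arrivals carry no load. The vector $\mathbf I$ indicates who is infected, and $q$ is the amount shed.

Given the past, the people $y\in P_{t+1}$ are infected at time $t+1$ independently, with probabilities $p(L_y(t))$. The function $p:[0,\infty)\to[0,1]$ is nondecreasing because it is concave and bounded. The *exponential* response is $1-e^{-\pi z}$ and the *truncated linear* response is $\min(1,\pi z)$, for a parameter $\pi>0$.

### Events and depth

An *event* is a pair $(y,t)$ with $y\in P_t$. It *occurs* if $y$ is infected at time $t$. An instance comes with a set $C$ of $n$ *candidate* events, and the events in a source set $S\subseteq C$ are made to occur.

Loads are linear in past shedding. So any other event $v$ occurs with probability $p(z_v(X))$, where $X$ is the set of earlier events that occurred and
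$$z_v(X)=\sum_{u\in X}w_{uv},\qquad w_{(y',s),(y,t+1)}=q\,(\mathbf A_{t-1}\cdots\mathbf A_s)_{yy'}\quad(s\le t).$$
All other weights are zero. The positive weights form an acyclic graph. We discard the events unreachable from $C$, which never occur, and call the remaining set $V$. The *level* of an event is the number of arcs on a longest path ending at it. The *depth* is the largest level, and is at most $T-1$.

A *test* is a set $W\subseteq V$, such as one patient's events in an observation window. It is *positive* if one of its events occurs. We write $\alpha(W,S)$ for the probability of this.

## Problem Formulations

### Limits of the exact formulation

A *live-edge model* is a random directed graph whose nodes include $V$ and whose law does not depend on $S$. Its arcs may be correlated and need not correspond to contacts. Let $c(W,S)$ be the probability that $S$ reaches $W$. Then
$$c(W,S)=\Pr[R\cap S\ne\emptyset],$$
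where $R$ is the random set of candidates that reach $W$. Thus $c(W,\cdot)$ is a coverage function.

The first thing to ask for is $c=\alpha$. Call $p$ *single-hit* if $p(z)=\mathbb E[1-e^{-\Lambda z}]$ for some random $\Lambda\ge0$. The exponential and beta-Poisson responses have this form.

**Theorem 1.** *If $p$ is single-hit, every instance has a live-edge model with $c=\alpha$. Otherwise some instance of depth 1 has none.*

This is a short consequence of Bernstein's theorem. It shows that the remark of Jang et al. does not apply to the exponential response, once the nodes are taken to be events. It does apply to the truncated linear response. If three sources each supply half of the saturating dose, inclusion–exclusion gives "probability" $3/2-3+1<0$ that all three lie in $R$.

### An approximate formulation

A live-edge model has *distortion* $K$ if
$$c(W,S)\le\alpha(W,S)\le K\,c(W,S)\qquad\text{for all }W\text{ and }S.$$

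> **PRICE OF LIVE EDGES.** Given $p$ and $D\ge1$, find $\Pi_p(D)$, the infimum of all $K$ such that every instance with dose response $p$ and depth at most $D$ has a live-edge model of distortion $K$.

Let $\varphi(x)=1-e^{-x}$, write $\varphi^{\circ D}$ for its $D$-fold iterate, and put
$$K_D=1/\varphi^{\circ D}(1).$$
The number $\varphi^{\circ D}(1)$ is the probability that a branching process with Poisson(1) offspring reaches generation $D$. Iterating the inequalities $\frac12\le\frac1{\varphi(x)}-\frac1x\le\frac12+\frac x{12}$ gives
$$1+\tfrac D2\le K_D\le1+\tfrac D2+\tfrac16\ln(D+1).$$

## Methods

### Coupling single-source outbreaks

Replacing $\min(1,z)$ by $1-e^{-z}$ creates live edges, but loses a factor $1-1/e$ at every step of a path of unit weights. We instead simulate each candidate's outbreak exactly, using randomness shared by all candidates.

A *switch* for event $v$ is a random monotone function $\chi_v:2^V\to\{0,1\}$ that depends only on the in-neighbors of $v$ and satisfies $\Pr[\chi_v(X)=1]=p(z_v(X))$ for all $X$. Switches of different events are independent. To compute $\Gamma(X)$, start with $X$, scan the events in order of level, and add $v$ whenever $\chi_v$ equals 1 on the current set. The live edges are the arcs $s\to v$ with $s\in C$ and $v\in\Gamma(\{s\})$.

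We build switches from exponential clocks. Let the $\xi_{uv}$ be independent exponential variables of mean 1, and let
$$\tau_v(X)=\min\{\xi_{uv}/w_{uv}:u\in X,\ w_{uv}>0\},$$
with $\min\emptyset=\infty$. Suppose that $h:[0,\infty)\to[0,1]$ vanishes at 0 and that $-\ln(1-h(z))/z$ is nondecreasing, with the value $\infty$ allowed. The *clock switch for $h$* is
$$\chi_v(X)=1\iff z:=z_v(X)>0\ \text{ and }\ \tau_v(X)\le-\ln(1-h(z))/z.$$
Enlarging $X$ makes the clock ring earlier and the deadline later, so this function is monotone. It equals 1 with probability $h(z)$, and its values on pairwise disjoint sets are independent.

Every $p$ can be written as $p(z)=\mathbb E\min(1,z/H)$ for a random saturating dose $H\in(0,\infty]$ (Lemma 1).

**Algorithm 1: ClockEdges**

1. For each event $v$, draw an independent copy $H_v$ of $H$.
2. Let $\chi_v$ be the clock switch for $\min(1,z/H_v)$.
3. Return the arcs $s\to v$ with $s\in C$ and $v\in\Gamma(\{s\})$.

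**Theorem 2.** *On every instance of depth at most $D$, ClockEdges has distortion $K_D$, and $c(W,S)=\alpha(W,S)$ whenever $|S|=1$. Hence $\Pi_p(D)\le K_D$ for every $p$.*

The proof colors each infection by its source. In a true outbreak the colors compete for each event, while under the clocks disjoint colors advance independently. We show that one round of independent advance, with each color kept with probability $x$, is at least as good as one true round with each color kept with probability $\varphi(x)$. The losses therefore compose through $\varphi$ instead of multiplying.

### Optimality of the factor

**Theorem 3.** *Suppose $p'(0)<\infty$, and let $\tilde p(z)=p(z/p'(0))$. Then*
$$\Pi_p(D)\ge K_D\cdot\tilde p^{\circ D}(1),$$
*already on instances with $2D+1$ time stamps. In particular, $\Pi_p(D)=K_D$ for the truncated linear response and every $D\ge1$.*

The hard instances are trees of wards. Sources concentrated under one ward saturate it and have little effect on the root. Any live-edge model that respects this must also undervalue well-spread source sets.

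### The role of the dose response

**Theorem 4.** *Let $m\ge1$. Suppose that $p$ is $C^{m+1}$ on some interval $[0,z_0]$, that its derivatives of orders $2,\dots,m$ vanish at 0, and that its derivative of order $m+1$ does not. Then*
$$\Pi_p(D)=\Theta(D^{1-1/m}).$$
*If instead $p$ is linear near 0, then $\Pi_p(D)=\Theta(D)$. The implied constants depend on $p$.*

So the price is bounded when $p''(0)<0$, and it is $\Theta(\sqrt D)$ for $p=\tanh$. When $p$ bends at low doses, competing colors lose something in the true outbreak too. This offsets what they lose by advancing independently.

The same technique gives a bound in terms of typical chains of infection. Let each non-source event $v$ that occurs name a *parent* among the events $u$ that occurred, with probability proportional to $w_{uv}$. When $W$ is positive, take its first occurring event in a fixed order, and let $\ell\le D$ be the number of parent links from that event back to a source.

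**Theorem 5.** *Suppose $\alpha(W,S)>0$, and let $\bar\ell=\mathbb E[\ell\mid W\text{ is positive}]$ in the outbreak from $S$. Then ClockEdges satisfies $\alpha(W,S)\le2\max(1,\bar\ell)\,c(W,S)$.*

### Algorithms for SD±RATIO

SD±RATIO asks for a nonempty $S\subseteq C$ maximizing $g(S)/f(S)$. After normalization, $g(S)$ is the average of $\alpha(W,S)$ over the tests observed positive, and $f(S)$ is a weighted average over the tests observed negative. The guarantee of Jang et al. (2023) depends on the curvature of $f$ and vanishes when that curvature is 1. For general monotone submodular functions, Bai et al. (2016) achieve $O(\sqrt n\log n)$.

**Theorem 6.** *Suppose $f(\{s\}),g(\{s\})\ge\eta>0$ for all candidates $s$. There is a randomized algorithm, with running time polynomial in the input size and $1/\eta$, that with probability at least $1-2^{-n}$ approximates SD±RATIO within*

- *$\tilde O(n^{1/3})$ for the exponential response;*
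- *$\tilde O(D^2n^{1/3})$ for the truncated linear response at depth $D\ge1$.*

*Here $\tilde O$ hides factors polylogarithmic in $n/\eta$.*

The second bound improves on $\sqrt n$ only when $D$ is below about $n^{1/12}$.

## Related Works

**Live edges and threshold models.** Mossel and Roch (2007) proved submodularity for threshold models that need not have live edges. Kagan, Levina, and Zhu (2024) study threshold models that apply a distribution function to a weighted sum. Chen et al. (2022) characterize triggering models by alternating differences, and Theorem 1 is in that spirit. Chen (2026) represents general threshold models exactly, using triggering sets with signed weights. We measure the loss when the weights must be probabilities.

**Approximation by coverage functions.** The case $D=1$ of our sharp bound is due to Devanur et al. (2013), and our lower bound nests their uniform matroid example. The limit function in that bound is a deep submodular function (Bilmes and Bai 2017). Our upper bounds concern the stochastic process itself, in which one random infection may feed many later ones.

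**Techniques.** Shared exponential clocks are the min-hash sketches of Cohen (1997). The Jensen step in Lemma 3 is modeled on the correlation gap argument of Calinescu et al. (2011). Tree recursions like the one for Theorem 3 are familiar from percolation (Lyons 1992). Nguyen et al. (2016) used red and blue reverse reachable sets to detect sources in classical cascade models.

## Conclusion

The worst-case price of live edges in load sharing models of depth $D$ is exactly $K_D$. For dose responses analytic at zero, its order of growth is decided by the behavior at low doses. Our hard instances are at least exponentially large in $D$ and use a large shedding parameter. We do not know whether the price is also bounded by a polylogarithm of the number of candidates.

## Technical Appendix

We use the convention $0^0=1$. We repeatedly use that $p(z)/z$ is nonincreasing when $p$ is concave and $p(0)=0$.

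### Preliminaries

**Lemma 1.** *There is a random $H\in(0,\infty]$ with $p(z)=\mathbb E\min(1,z/H)$.*

*Proof.* The right derivative of $p$ is nonincreasing, right-continuous and tends to 0. It therefore equals $\nu((z,\infty))$ for a measure $\nu$ on $(0,\infty)$. Integrating gives $p(z)=\int\min(z,\theta)\,\nu(d\theta)$. The measure $\theta\,\nu(d\theta)$ has total mass $\sup p\le1$. Use it as the law of $H$, and put the remaining mass at $\infty$. ∎

Since $-\ln(1-z)/z=\sum_{k\ge0}z^k/(k+1)$ is increasing on $(0,1)$, the clock switch for $\min(1,z/H_v)$ is well defined. By Lemma 1, ClockEdges uses valid switches.

**Lemma 2.** *For any choice of switches, $\Gamma(S)$ has the law of the outbreak from $S$, and*
$$c(W,S)=\Pr[\Gamma(\{s\})\cap W\ne\emptyset\text{ for some }s\in S]\le\alpha(W,S).$$
*Equality holds when $|S|=1$.*

*Proof.* When $v$ is scanned, its switch is independent of the current set. So $v$ is added with the correct conditional probability.

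By monotonicity, $\Gamma(X)$ is the smallest set $Z\supseteq X$ that contains every $v$ with $\chi_v(Z)=1$. Hence $\Gamma$ is monotone and idempotent. The set reachable from $S$ is therefore $\bigcup_{s\in S}\Gamma(\{s\})$, which is contained in $\Gamma(S)$. ∎

### Proof of Theorem 1

Let $p$ be single-hit, and draw independent copies $\Lambda_v$ of $\Lambda$. Then $\chi_v(X)=\mathbf 1[\tau_v(X)\le\Lambda_v]$ is a switch. It equals 1 exactly when $X$ contains some $u$ with $w_{uv}>0$ and $\xi_{uv}\le\Lambda_vw_{uv}$. So $\Gamma(S)$ is the set reachable from $S$ along these arcs, and $c=\alpha$.

For the converse, let one person touch candidates $s_0,\dots,s_k$ at time 0 and be tested at time 2. Choose the transfers so that the weights are $z,\epsilon,\dots,\epsilon$, omitting $s_0$ if $z=0$. This instance has depth 1. If $c=\alpha$, inclusion–exclusion gives
$$\sum_{j=0}^k(-1)^j\binom kj\bigl(1-p(z+j\epsilon)\bigr)=\Pr[s_0\notin R,\ s_1,\dots,s_k\in R]\ge0.$$
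By Bernstein's theorem (Widder 1941, Chapter IV), a continuous function on $[0,\infty)$ whose differences satisfy these inequalities for all $z\ge0$, $\epsilon>0$ and $k\ge0$ is the Laplace transform of a measure on $[0,\infty)$. For $1-p$ this measure has mass $1-p(0)=1$. So $p$ is single-hit. ∎

### Proof of Theorem 2

Fix $W$, and condition throughout on the doses $H_v$. Put $p_v(z)=\min(1,z/H_v)$. Let $V_j$ be the set of events of level $j$, and let
$$\Gamma_j(X)=X\cup\{v\in V_j:\chi_v(X)=1\},$$
$$\mathcal E_j=\{X\subseteq V:(\Gamma_D\circ\cdots\circ\Gamma_{j+1})(X)\cap W\ne\emptyset\}.$$
The random family $\mathcal E_j$ is closed under taking supersets, and it depends only on the clocks of levels above $j$.

**Lemma 3.** *Let $X_1,\dots,X_k\subseteq V$ be pairwise disjoint with union $X$. Let $0\le j\le D$ and $N=\#\{i:X_i\in\mathcal E_j\}$. For every $x\in[0,1]$,*
$$1-\mathbb E(1-x)^N\ \ge\ \varphi^{\circ(D-j)}(x)\,\Pr[X\in\mathcal E_j].$$

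*Proof.* We use downward induction on $j$. For $j=D$, if $X$ meets $W$ then $N\ge1$, and the left side is at least $x$.

Assume the claim for $j\ge1$. We prove it for $j-1$. Put $X_i'=\Gamma_j(X_i)$, so that $N=\#\{i:X_i'\in\mathcal E_j\}$. The $X_i$ are disjoint, so the sets $X'_1,\dots,X'_k$ are determined by disjoint groups of clocks. They are independent of each other and of $\mathcal E_j$.

Using fresh randomness, give each $v\in V_j\setminus X$ at most one color, independently for different $v$. The probability of color $i$ is
$$p_v(z_v(X))\,\frac{z_v(X_i)}{z_v(X)}\ \le\ p_v(z_v(X_i)),$$
and is taken to be 0 if $z_v(X)=0$. Let $Y_i$ be $X_i$ together with the events of color $i$. These sets have two properties.

1. They are pairwise disjoint, and their union has the law of $\Gamma_j(X)$.
2. Both $Y_i$ and $X'_i$ include events independently, and each event is at least as likely to lie in $X_i'$ as in $Y_i$. Hence $\Pr[X'_i\in\mathcal E]\ge\Pr[Y_i\in\mathcal E]$ for every fixed family $\mathcal E$ closed under supersets.

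Let $N'=\#\{i:Y_i\in\mathcal E_j\}$. Independence, property 2 and Jensen's inequality give
$$\begin{aligned}
\mathbb E[(1-x)^N\mid\mathcal E_j]&=\prod_i\bigl(1-x\Pr[X_i'\in\mathcal E_j\mid\mathcal E_j]\bigr)\\
&\le\exp\bigl(-x\,\mathbb E[N'\mid\mathcal E_j]\bigr)\\
&\le\mathbb E[e^{-xN'}\mid\mathcal E_j]=\mathbb E[(1-\varphi(x))^{N'}\mid\mathcal E_j].
\end{aligned}$$
Take expectations. The $Y_i$ are disjoint and independent of $\mathcal E_j$, so we may condition on them and apply the induction hypothesis with $\varphi(x)$ in place of $x$. This yields
$$1-\mathbb E(1-x)^N\ge\varphi^{\circ(D-j+1)}(x)\,\Pr\Bigl[\bigcup_iY_i\in\mathcal E_j\Bigr].$$
By property 1, the last probability equals $\Pr[X\in\mathcal E_{j-1}]$. ∎

Apply Lemma 3 to the singletons of $S$ with $j=0$ and $x=1$, and average over the doses $H_v$. By Lemma 2, the result is $c(W,S)\ge\varphi^{\circ D}(1)\,\alpha(W,S)$. Lemma 2 also supplies the remaining claims. ∎

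### Proof of Theorem 3

Rescaling $q$ changes the unit of load, so we may assume $p'(0)=1$. Then $p(z)\le\min(1,z)$.

Fix integers $b>k\ge2$. Take the complete $b$-ary tree of height $D$, with root $o$ and the leaves as candidates. Define $F_s(S)=\mathbf 1[s\in S]$ for a leaf $s$. For an internal node $a$, define
$$F_a(S)=p\Bigl(\frac1k\sum_{a'\text{ child of }a}F_{a'}(S)\Bigr).$$

**Step 1: $F_o$ is a limit of infection probabilities.** Put $M_0=1$, and $M_j=M$ for $j\ge1$. Represent each node of height $j$ by $M_j$ people. The leaves are present only at time 0. People of height $j\ge1$ are present at times $2j-2$, $2j-1$ and $2j$.

At time $2j-2$, each person of a node of height $j$ touches everyone belonging to its children. The upward transfer fraction is $1/(kM_{j-1}q)$, and the downward fraction is $1/q$. There are no other contacts, and $d=1/2$. For large $q$, all matrices $\mathbf A_t$ are nonnegative.

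A person $y$ of height $j\ge1$ arrives with no load, and so can be infected only at time $2j$. The depth is therefore $D$. By induction on $j$, as $q\to\infty$,
$$L_y(2j-1)=\frac1{kM_{j-1}}\sum_{y'}I_{y'}(2j-2)+O(1/q),$$
where $y'$ ranges over the people of the children of $y$'s node. The error term is the transferred part of the load that $y'$ held before shedding, and that load is bounded uniformly in $q$.

Let $W$ be the event of one person of the root at time $2D$. Send $q\to\infty$ and then $M\to\infty$. By the law of large numbers and the continuity of $p$, the infected fraction of each node $a$ converges in probability to $F_a(S)$. Hence $\alpha(W,S)\to F_o(S)$ for every $S$.

Let $K>\Pi_p(D)$. The laws of random subsets of the leaves form a compact set. Passing to a subsequence, we obtain a random set $R$ with
$$\Pr[R\cap S\ne\emptyset]\le F_o(S)\le K\Pr[R\cap S\ne\emptyset]\quad\text{for all }S.\tag{1}$$

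**Step 2: well-spread source sets.** Define random sets of leaves recursively. For a leaf, $A_s=\{s\}$. For an internal node $a$, choose $k$ children independently and uniformly, and let $A_a$ be the union of independent copies of their sets.

As $b\to\infty$ with $k$ and $D$ fixed, the probability that some child is chosen twice anywhere in the construction of $A_o$ tends to 0. Without such a repetition, $F_o(A_o)=p^{\circ D}(1)$. Thus
$$\mathbb E F_o(A_o)\ge(1-o(1))\,p^{\circ D}(1).\tag{2}$$

**Step 3: live edges undervalue these sets.** Let $a$ have height $j$, and let $C_a$ be the set of leaves below it. Since $F_a\le1$ and $p(z)\le z$, we have $F_o(C_a)\le k^{j-D}$. By (1), the measure
$$\nu_a(\cdot)=k^{D-j}\Pr[\,\cdot\ \text{ and }R\cap C_a\ne\emptyset]$$
has total mass at most 1.

Take $A_a$ independent of $R$, and put
$$e_a(R)=\Pr[A_a\cap R\ne\emptyset\mid R],\qquad\mu_a=k^{D-j}\,\mathbb E\,e_a(R).$$
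For a leaf, $\mu_a\le1$. For an internal node, let $\bar e$ and $\bar\mu$ denote averages over its children. Then $e_a=\psi_k(k\bar e)$, where $\psi_k(y)=1-(1-y/k)^k$.

The function $\psi_k$ is concave and increasing on $[0,k]$ and vanishes at 0. Also $\bar e=0$ when $R$ misses $C_a$. Jensen's inequality, with the missing mass of $\nu_a$ placed at 0, gives
$$\mu_a=\int\psi_k(k\bar e)\,d\nu_a\le\psi_k\Bigl(\int k\bar e\,d\nu_a\Bigr)=\psi_k(\bar\mu).$$
Hence $\Pr[A_o\cap R\ne\emptyset]=\mu_o\le\psi_k^{\circ D}(1)$.

Combining this with (1) and (2), and letting $b\to\infty$, gives $K\ge p^{\circ D}(1)/\psi_k^{\circ D}(1)$. Finally $\psi_k\to\varphi$ uniformly on $[0,1]$ as $k\to\infty$, which proves the bound. For the truncated linear response $\tilde p(1)=1$, and Theorem 2 gives the matching upper bound. ∎

### Replacing one event at a time

Theorems 4 and 5 rest on the following lemma.

**Lemma 4.** *Let $x\in(0,1]$ and $\delta\in[0,1)$. Suppose that for every event $v$ and all pairwise disjoint $X_1,\dots,X_k$ with union $X$, the switches satisfy*
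$$1-\mathbb E(1-x)^{\#\{i:\chi_v(X_i)=1\}}\ge x(1-\delta)\,p(z_v(X)).\tag{3}$$
*Then*
$$c(W,S)\ge x\,\mathbb E[(1-\delta)^\ell;\ W\text{ is positive}]\ge x(1-\delta)^D\alpha(W,S).$$

*Proof.* List the events of positive level as $v_1,\dots,v_J$, in order of level. Independently of the switches, run an outbreak from $S$ with parents. Mark each non-source event independently with probability $\delta$.

For $s\in S$, let $Y_s^j$ consist of $s$ and the occurring events among $v_1,\dots,v_j$ whose chain of parents leads to $s$ and contains no marked event. For fixed $j$, these sets are pairwise disjoint. Let $\mathcal F_j$ be the family of sets that meet $W$ after the switches of $v_{j+1},\dots,v_J$ have been applied in order. Put $N_j=\#\{s:Y_s^j\in\mathcal F_j\}$. We claim that
$$\mathbb E(1-x)^{N_{j-1}}\le\mathbb E(1-x)^{N_j}.\tag{4}$$

Condition on $\mathcal F_j$ and on the outbreak, parents and marks of $v_1,\dots,v_{j-1}$. Write $v=v_j$ and $Y_s=Y_s^{j-1}$. Let $n_0=\#\{s:Y_s\in\mathcal F_j\}$, and put
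$$Q=\{s:Y_s\notin\mathcal F_j,\ Y_s\cup\{v\}\in\mathcal F_j\},\qquad z_Q=\sum_{s\in Q}z_v(Y_s).$$
Then $N_{j-1}=n_0+\#\{s\in Q:\chi_v(Y_s)=1\}$. By (3), the conditional expectation of $(1-x)^{N_{j-1}}$ is at most
$$(1-x)^{n_0}\bigl(1-x(1-\delta)p(z_Q)\bigr).\tag{5}$$

On the other hand, $N_j=n_0+1$ if $v$ joins some $Y_s$ with $s\in Q$, and $N_j=n_0$ otherwise. This joining has probability 0 if $v\in S$ or $z_Q=0$. Otherwise it has probability
$$(1-\delta)\,p(z)\,z_Q/z\le(1-\delta)\,p(z_Q),$$
where $z\ge z_Q$ is the dose of $v$ in the outbreak. So the conditional expectation of $(1-x)^{N_j}$ is at least (5). This proves (4).

By Lemma 2 and (4),
$$c(W,S)=\Pr[N_0\ge1]\ge1-\mathbb E(1-x)^{N_0}\ge1-\mathbb E(1-x)^{N_J}\ge x\Pr[N_J\ge1].$$
We have $N_J\ge1$ whenever $W$ is positive and the chain defining $\ell$ is unmarked. Given the outbreak and the parents, that chain is unmarked with probability $(1-\delta)^\ell$. ∎

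### Proof of Theorem 4

**Lower bounds.** Under the Taylor hypothesis, $\tilde p(y)=y-(\lambda+o(1))y^{m+1}$ as $y\to0$, for some $\lambda>0$. So $\tilde p(y)^{-m}-y^{-m}$ is bounded on $(0,1]$. Summing along the iterates gives $\tilde p^{\circ D}(1)=\Omega(D^{-1/m})$, and Theorem 3 gives $\Pi_p(D)=\Omega(D^{1-1/m})$.

If $p$ is linear near 0, then $\tilde p$ fixes some $y_0\in(0,1]$, so $\tilde p^{\circ D}(1)\ge y_0$. Theorems 2 and 3 then give $\Pi_p(D)=\Theta(D)$.

**The switch for the upper bound.** By Taylor's theorem and concavity, we can choose the unit of load so that $\sigma:=p'(0)\le1$, $p$ is $C^2$ on $[0,1]$, and for some $\beta>0$,
$$p'(z)\ge\sigma(1-z),\qquad -p''(z)\ge\beta z^{m-1}\qquad(0\le z\le1).$$
Write $\bar z=\min(z,1)$, and define
$$h(z)=1-(1-\bar z)^2,\qquad r=p-\tfrac\sigma2h.$$
Then $r$ is nondecreasing, $r(0)=0$, and $r\le1-\sigma/2$. Since $p(z)\le\sigma z$, we also have $r(z)\le\bar z^2$. Since $r\ge0$, we have $p(z)\ge\sigma\bar z/2$.

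With probability $\sigma/2$, let $\chi_v$ be the clock switch for $h$. Otherwise draw a uniform $U_v\in(0,1)$ and set
$$\chi_v(X)=\mathbf 1\bigl[U_v\le r(z_v(X))/(1-\sigma/2)\bigr].$$
This is a switch. For disjoint sets with doses $z$ and $z'$, both values equal 1 with probability
$$\tfrac\sigma2h(z)h(z')+\min(r(z),r(z'))\le3\bar z\bar z'.$$

**Checking (3).** Let $z_i=z_v(X_i)$ and $z=\sum_iz_i$. Let $\Phi$ be the left side of (3). It is the probability that, for some $i$, $\chi_v(X_i)=1$ and an independent coin of bias $x$ lands heads. Bonferroni's inequality gives
$$\Phi/x\ge\sum_ip(z_i)-3x\sum_{i<j}\bar z_i\bar z_j,\tag{6}$$
and the same bound holds with the sums restricted to any subfamily. Put $B=4/\sigma$ and $\beta'=4^{-m}\beta$, and assume
$$x\le\min\Bigl\{\frac2{3(B+1)^2},\ \frac{\beta'}{3B}\Bigr\}.$$

If $\sum_i\bar z_i>B$, apply (6) to a subfamily for which this sum lies in $(B,B+1]$. This gives $\Phi/x\ge2-\frac32x(B+1)^2\ge1$, so (3) holds.

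Now suppose $\sum_i\bar z_i\le B$. Put $y_j=z_1+\dots+z_{j-1}$, so that $\sum_{i<j}\bar z_i\le B\bar y_j$. Let $\Delta(y,y')=p(y)+p(y')-p(y+y')$. By concavity, $\Delta$ is nondecreasing in each argument. Using Jensen's inequality in the last step,
$$\Delta(y,y')\ge\int_0^{\bar y/2}\!\!\int_0^{\bar y'/2}-p''(s+t)\,dt\,ds\ge\beta'\,\bar y\,\bar y'\,(\bar y+\bar y')^{m-1}.$$
Telescoping gives $\sum_jp(z_j)=p(z)+\sum_j\Delta(y_j,z_j)$. So (6) yields
$$\Phi/x\ge p(z)+\sum_j\bar y_j\bar z_j\bigl(\beta'(\bar y_j+\bar z_j)^{m-1}-3Bx\bigr).$$

If $m=1$, no term is negative, and (3) holds with $\delta=0$. Lemma 4 then gives distortion $1/x$, which does not depend on $D$.

If $m\ge2$, put $\zeta=(3Bx/\beta')^{1/(m-1)}\le1$. A term can be negative only if $y_j+z_j<\zeta$. The $z_j$ of these terms sum to at most $\min(z,\zeta)\le\bar z$. Their total is therefore at least
$$-3Bx\zeta\bar z\ \ge\ -(6Bx\zeta/\sigma)\,p(z).$$
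So (3) holds with $\delta=6Bx\zeta/\sigma=O(x^{m/(m-1)})$. Choose $x=\epsilon D^{-(m-1)/m}$, with $\epsilon=\epsilon(p)$ small enough that the assumption on $x$ holds and $\delta\le1/(2D)$. Lemma 4 gives distortion $2/x=O(D^{1-1/m})$. ∎

### Proof of Theorem 5

Given $H_v$, the values $\chi_v(X_i)$ are independent. Since $p_v$ is subadditive and at most 1, the conditional version of the left side of (3) is
$$1-\prod_i\bigl(1-x\,p_v(z_v(X_i))\bigr)\ge1-e^{-x\,p_v(z_v(X))}\ge x(1-x/2)\,p_v(z_v(X)).$$
Averaging over $H_v$ proves (3) with $\delta=x/2$. Lemma 4 and Jensen's inequality give
$$c(W,S)\ge x(1-x/2)^{\bar\ell}\,\alpha(W,S).$$
Take $x=1/\max(1,\bar\ell)$. Then $(1-x/2)^{\bar\ell}\ge1/2$ by Bernoulli's inequality. ∎

### Proof of Theorem 6

In Partial Red-Blue Set Cover we are given $n$ sets of red and blue elements and a target $\hat k$. We must choose sets that cover at least $\hat k$ blue elements and as few red elements as possible. Chlamtáč, Makarychev, and Vakilian (2023, Theorem 1.3 and Appendix A) give a polynomial-time $\tilde O(n^{1/3})$-approximation. The hidden factors are polylogarithmic in the number of elements.

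For the exponential response, use the live-edge model of Theorem 1 and put $K=1$. For the truncated linear response, use ClockEdges and put $K=K_D$. Both models can be sampled in polynomial time.

Create $M=O(n/\eta)$ blue elements independently. Each is a uniformly random positive test together with a fresh live-edge graph. Candidate $s$ covers the element if $s$ reaches the test in that graph. Create $M$ red elements in the same way from the negative tests, sampled according to their weights.

Both models are exact on singletons, so every nonempty $S$ covers each element with probability at least $\eta$. By a Chernoff bound and a union bound over all $S$, with probability at least $1-2^{-n}$ every count of covered red or blue elements is within a factor 2 of its mean. In that case, for every nonempty $S$, the ratio of covered blue to covered red elements is within a factor $4K$ of $g(S)/f(S)$.

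Run the cited algorithm for each $\hat k\in\{1,\dots,M\}$, and return the solution with the best sampled ratio. When $\hat k$ is the number of blue elements covered by an optimal source set, the algorithm's solution has a sampled ratio within $\tilde O(n^{1/3})$ of that set's. The overall factor is $16K^2\cdot\tilde O(n^{1/3})$. ∎
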